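# ON THE COST OF FINDING A STATIONARY POINT OF A MINIMAX PROBLEM BY RANDOMIZED METHODS

Claude

*Autonomous unpublished manuscript*

UDC 519.8

**Abstract.** We consider the maximum of $N$ nonconvex functions with bounded Lipschitz gradients. One call returns all the values, one linear combination of the gradients, and the derivatives in one direction. We prove that every randomized method needs at least of order $\rho^{-26/11}$ calls to find a $\rho$-stationary point, on problems whose dimension and number of functions are polynomial in $1/\rho$. We also construct a randomized method that uses $O(\rho^{-22/9})$ calls, up to logarithmic factors. The exact exponent remains open.

**1°.** Let

$$\varphi(X)=\max_{i\in 1,\dots,N} f_i(X),\qquad X\in E_n,$$

where the gradients $\nabla f_i$ are bounded in norm by $G$ and are Lipschitz with constant $L$, and $\varphi(0)-\inf\varphi\le\Delta$. Convexity is not assumed. Demyanov's method (¹) is governed by the quantity

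$$d_\varepsilon(X)=\operatorname{dist}\bigl(0,\ \operatorname{co}\{\nabla f_i(X)\mid \varphi(X)-f_i(X)\le\varepsilon\}\bigr),$$

which it compares with a tolerance $\rho$. We call $X$ *$\rho$-stationary* if $d_\varepsilon(X)\le\rho$ for $\varepsilon=\rho^2/L$, and we ask how much work is needed to find such a point.

Let $\hat X$ minimize $\varphi+L\|\cdot-X\|^2$. Then $2L\|X-\hat X\|$ is the norm of the gradient of the Moreau envelope, the measure of stationarity now in common use, and $d_0(\hat X)\le 2L\|X-\hat X\|$. If $X$ is $\rho$-stationary and $t=\|X-\hat X\|$, then

$$\varphi(X)-Lt^2\ge\varphi(\hat X)\ge\varphi(X)-\rho^2/L-\rho t-Lt^2/2,$$

and consequently

$$2L\|X-\hat X\|\le 6\rho. \tag{1}$$

Write $F=(f_1,\dots,f_N)$, and let $J$ be the Jacobian of $F$. A *call* specifies $X,z\in E_n$ and $p\in E_N$, and returns $F(X)$, $J(X)^{\mathsf T}p$ and $J(X)z$. These are the operations used by smoothing and primal-dual methods. Only calls are counted. Put

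$$A=L\Delta/\rho^2,\qquad B=G/\rho .$$

For one smooth function, of order $\rho^{-2}$ calls are necessary and sufficient, also for randomized methods (²). For $\varp hi$-type problems, that is, finite maxima and their generalizations, the bounds of (³, ⁴) have exponent 3. This exponent is optimal for deterministic methods on general nonconvex-concave problems (⁵). Matrix games on a ball and a simplex have deterministic complexity exponent $2/3$ (⁶, ⁷), and solving such a game at each step of a linearization method leads to the exponent $8/3$. We know of no earlier lower bound above $\rho^{-2}$ for randomized methods in the present model.

**Theorem 1.** *There are absolute constants $c,C>0$ with the following property. Let $B\ge C$ and $B\le A\le B^2$. Then there are $N,n\le B^C$ such that, for every randomized method making at most*

$$c\,A\,B^{4/11}$$

*calls, there is a problem of the above class on which the output violates (1) with probability at least $1/2$. In particular, such an output is not $\rho$-stationary.*

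**Theorem 2.** *Let $B\ge1$, $0<\delta\le1/2$ and $\ell=\ln(NB(2+A)/\delta)$. There is a randomized method which, given $L,G,\Delta$, finds a $\rho$-stationary point with probability at least $1-\delta$, in any dimension, using*

$$O\bigl((A+B^{2/3})\,B^{4/9}\,\ell^3\bigr)$$

*calls.*

For fixed $L,G,\Delta$, and allowing factors logarithmic in $N$, the randomized exponent thus lies between $26/11=2.36\ldots$ and $22/9=2.44\ldots$ Randomization takes the exponent below $8/3$, but it cannot make the minimax problem as cheap as the minimization of one function.

Theorem 1 is proved in 2°–5°. We use the nonconvex chains of (²), the insertion of inner chains as in (⁸), and the concealment of one function among many as in (⁹). The additional difficulty is that a few random calls reveal the approximate inner products of *all* the gradients, and would therefore expose an ordinary inner chain. We overcome this by a chain whose links look like independent Gaussian vectors in every sufficiently small collection of projections. Theorem 2 is proved in 6°–7°.

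**2°.** We begin with the means of concealment. Say that $g_1,\dots,g_M\in E_d$ have *discrepancy* at most $\vartheta$ if, for every polynomial $Q$ of degree at most two, the fraction of indices $a$ with $Q(g_a)>0$ differs by at most $\vartheta$ from the standard Gaussian measure of $\{Q>0\}$. These sets form a class of Vapnik–Chervonenkis dimension $O(d^2)$. Hence independent standard Gaussian vectors have expected discrepancy $O(d/\sqrt M)$ (see (¹⁰), §8.3).

**Lemma 1.** *Let the discrepancy be at most $\vartheta$, let $\kappa=24q$, and put*

$$y=\kappa^{-1/2}(g_{a_1}+\dots+g_{a_\kappa}), \tag{2}$$

*where the indices are independent and uniform. Let $\xi\sim N(0,I/3)$ be independent of $y$. An observer, holding data independent of $(y,\xi)$, obtains the inner products of $y+\xi$ with $q$ adaptively chosen vectors. Replacing $y$ by a standard Gaussian vector changes the joint law of the data and the answers by at most $3\kappa\sqrt\vartheta$ in total variation.*

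*Proof.* Following Lindeberg, we replace the summands of (2) one at a time. Fix the data and all summands except one, $g$. We may assume that the observer uses orthonormal vectors. They form the columns of a matrix $\Omega$, which is a function of the answer vector $z=\Omega^{\mathsf T}(g/\sqrt\kappa+\xi)$. For fixed $g$, the density of $z$ with respect to $N(0,I_q/3)$ is

$$h_z(g)=\exp\Bigl(\frac{3(z,\Omega^{\mathsf T}g)}{\sqrt\kappa}-\frac{3\|\Omega^{\mathsf T}g\|^2}{2\kappa}\Bigr).$$

Let $\mathsf E$ denote expectation over a standard Gaussian $g$. The level sets of $h_z$ are defined by quadratic polynomials. Integrating over the levels up to $t$ gives

$$\frac1M\sum_a h_z(g_a)\ge \mathsf E\min(h_z,t)-\vartheta t\ge \mathsf Eh_z-t^{-1}\mathsf Eh_z^2-\vartheta t .$$

Moreover, $\mathsf Eh_z^2\le\exp(18\|z\|^2/\kappa)$. The mean of this bound over $z\sim N(0,I_q/3)$ is $(1-1/(2q))^{-q/2}<2$. Thus one replacement changes the law by at most $2/t+\vartheta t$. Take $t=\vartheta^{-1/2}$. ∎

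**3°.** We now construct a random problem. Let $K$ be a large integer, and let $\Gamma$ be an absolute constant to be fixed in 4°. Put

$$w=\lceil\Gamma K^{3/2}\rceil,\quad q=2wK,\quad \kappa=24q,\quad H=w\sqrt\kappa,\quad \gamma=K^{-20},\quad \eta=\gamma/10 .$$

Thus $H\asymp K^{11/4}$. Let $T\le H^2$ be a positive multiple of $w$. Take for $d$ a sufficiently large fixed power of $K$, and for $M$ a sufficiently large fixed power of $d$. The symbol $o(1)$ refers to $K\to\infty$.

Fix $g_1,\dots,g_M\in E_d$ with discrepancy $\vartheta=O(d/\sqrt M)$, with $\|g_a\|\le2\sqrt d$, and with $|(g_a,g_{a'})|\le d/\kappa$ for $a\ne a'$. A Gaussian sample has these properties with positive probability.

*The links.* There are $T$ *blocks*, grouped into *periods*: period $k$ consists of the blocks $(k-1)w+1,\dots,kw$. For each block $b$ and each $j\le3K$, take a standard Gaussian vector $x_{bj}\in E_d$ and a vector $y_{bj}$ of the form (2), all independent. Define the *links*

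$$r_{bj}=\tfrac12\,(x_{bj}-x_{b,j+1}+y_{bj}+y_{b,j+1}),\qquad 1\le j<3K. \tag{3}$$

If the $y_{bj}$ were standard Gaussian, the links would be independent standard Gaussian vectors.

Put each link at a uniformly random position in its own list of $M$ vectors, the other members of which are independent standard Gaussian vectors. Let $W_k$ be the matrix whose rows are all members of all lists of period $k$. Put $R_k=W_k+\eta\,\Xi_k$, where $\Xi_k$ has independent standard Gaussian entries.

*The coordinates.* The variable is $(X,Y)\in E_d\times E_d$. Orthonormalize the $x_{bj}$ in lexicographic order, obtaining vectors $u_{bj}$, and put

$$n_b=(3K)^{-1/2}\sum_j u_{bj},\qquad a_b=(n_b,X),\qquad Z=X-\sum_b a_bn_b,$$

$$U_b=\sqrt{3/K}\sum_{j\le K}(u_{bj},X),\qquad V_b=\sqrt{3/K}\sum_{j>2K}(u_{bj},X).$$

Let $Z_b$ be the projection of $Z$ onto the span of $u_{b1},\dots,u_{b,3K}$, and set

$$\lambda_b=a_b-2\sqrt{1+\|Z_b\|^2},\qquad \lambda_0=4 .$$

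Both $|U_b-a_b|$ and $|V_b-a_b|$ are at most $\sqrt2\|Z_b\|$. Hence

$$\lambda_b\le\min(U_b,V_b)-\sqrt2 . \tag{4}$$

Choose also an independent, uniformly distributed orthonormal system $o_1,\dots,o_{T/w}$ in $E_d$, and put $c_k=(o_k,Y)$.

*The functions.* Fix smooth, nonnegative, nondecreasing functions $\alpha,\beta,\sigma,\theta$ of one variable, with compactly supported derivatives, such that:

- $\alpha=0$ on $(-\infty,0]$, and $\alpha'\ge20$ on $[0.4,4]$;
- $\beta\ge1$, and $\beta'\ge5$ on $[-102,3]$;
- $\sigma'\le21$ everywhere, $\sigma'\ge20$ on $[-2,3]$, and $\sigma'=0$ on $[4,\infty)$;
- $\theta=0$ on $(-\infty,3]$, and $\theta=1$ on $[4,\infty)$.

Let $\chi$ be smooth and nonincreasing, with first and second derivatives bounded by absolute constants. We require $\chi=0$ on $[-1,1]$, $\chi'=-1$ on $(-\infty,-2]\cup[2,4w]$, and $\chi'=0$ on $[4w+1,\infty)$. With $C_0=251\max\theta'+2$, put

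$$f_0=-\sum_{b=1}^T\bigl[\beta(\lambda_{b-1})\alpha(\lambda_b)+\theta(\lambda_{b-1})\sigma(U_b)\bigr]+C_0\sum_{k=1}^{T/w}\bigl[\chi(c_k)-\theta(\lambda_{(k-1)w})\sigma(c_k)\bigr].$$

Each term has bounded first and second derivatives, and each block and each $c_k$ occurs in boundedly many terms. Therefore $\nabla f_0$ has Lipschitz constant $O(1)$, and $\|\nabla f_0\|+1\le D_0$ for some $D_0=O(\sqrt T)$. Also $f_0(0)\le0$ and $\inf f_0\ge-O(T)$. Note that $f_0$ is nonincreasing in each $\lambda_b$.

Put $f=f_0+\omega(\|X\|)$, where $\omega(0)=0$ and $\omega'(t)=\min(t,D_0)$. Let $\psi$ be smooth, odd and nondecreasing, with $\psi(t)=t$ on $[-1,1]$ and with compactly supported derivative. Consider all sums of $f$ and one of the *additions*

$$\pm\frac{H\,(g_a,X)}{\sqrt d},\qquad \pm\,\theta(c_k/w)\,w^2\,\psi\Bigl(\frac{(R,X)}{w\sqrt d}\Bigr)\quad(R\text{ a row of }R_k). \tag{5}$$

Call the problem *regular* if:

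- all rows of $W_k$ and $R_k$ have norm at most $5\sqrt d$, and corresponding rows differ by at most $\gamma\sqrt d$;
- $\|x_{bj}/\sqrt d-u_{bj}\|\le\gamma$ for all $b,j$;
- $|(R,n_b)|\le\gamma\sqrt d$ for all $b$, whenever $R$ is a row of some $R_k$ or one of the $g_a$.

The problem is regular with probability $1-o(1)$. Indeed, with this probability the indices in each sum (2) are distinct, so that $\|y_{bj}\|^2\le5d$. The remaining assertions follow from Gaussian concentration, since there are polynomially many vectors, $u_{bj}-u_{b,j+1}$ is orthogonal to every $n_{b'}$, and the vectors $n_{b'}$ depend only on the $x$'s.

In a regular problem, the sums just described have gradients bounded by some $G_0=O(H)$ and Lipschitz with constant $O(1)$.

It remains to deal with distant points. Put $D_1=8w(G_0+1)$. Let $\Pi$ be a smooth radial 1-Lipschitz map of $E_d\times E_d$ into the ball of radius $2D_1$, equal to the identity on the ball of radius $D_1$, with second derivative $O(1/D_1)$. Let $\Lambda$ vanish on $[0,D_1/2]$, and let $\Lambda'$ increase linearly from $0$ to $G_0+1$ on $[D_1/2,D_1]$ and stay constant thereafter. The functions of our problem are

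$$(f+\text{addition})\circ\Pi+\Lambda(\|(X,Y)\|).$$

Their number is polynomial in $K$. In a regular problem they satisfy

$$L=O(1),\qquad G=O(H),\qquad \Delta=O(T). \tag{6}$$

For the last bound, note that the largest addition is nonnegative and vanishes at the origin.

**4°.** We next locate the nearly stationary points.

**Lemma 2.** *Let $\Gamma$ and $K$ be sufficiently large, and let the problem be regular. If $d_0(X,Y)\le1/2$, then $\|(X,Y)\|<D_1$ and $V_T>5$.*

*Proof.* At distance at least $D_1$ from the origin, every function has radial derivative at least 1. This proves the first assertion.

Let $P\ge0$ be the largest addition at $(X,Y)$. There is a convex combination $(v_X,v_Y)$ of the gradients of the additions equal to $P$ such that

$$\|\nabla f+(v_X,v_Y)+t\,(X,Y)\|\le\tfrac12,\qquad 0\le t\le 1/(4w); \tag{7}$$

the term containing $t$ comes from $\Lambda$. By (5), $(v_X,X)\ge0$. Taking the inner product with $(X,0)$ in (7), we get $\omega'(\|X\|)<D_0$. Hence $\|X\|<D_0$, and the gradient of $\omega(\|X\|)$ is $X$.

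By regularity, $|(v_X,n_b)|\le H\gamma$. All terms of the derivative of $f_0$ along $n_b$ are nonpositive. The component of (7) along $n_b$ therefore gives

$$a_b\ge-1,\qquad \beta(\lambda_{b-1})\alpha'(\lambda_b)+\theta(\lambda_{b-1})\sigma'(U_b)+\beta'(\lambda_b)\alpha(\lambda_{b+1})\le 1+2\max(a_b,0), \tag{8}$$

where the third term is absent for $b=T$.

Call $b$ a *front* if $\lambda_{b-1}>3\ge\lambda_b$, and let $m$ be the number of fronts. In the direction $Z$, every $\lambda_b$ has nonpositive derivative. So the only negative contributions to the derivative of $f_0$ in this direction are the terms $-\theta(\lambda_{b-1})\sigma'(U_b)(U_b-a_b)$. By (4) they vanish except at fronts, where they are at least $-30\|Z_b\|$. Also $(v_X,Z)=(v_X,X)+o(1)$. Thus (7) yields

$$\|Z\|^2+(v_X,X)\le\bigl(\tfrac12+30\sqrt m\bigr)\|Z\|+o(1). \tag{9}$$

In particular, $\|Z\|^2\le(1+30\sqrt m)^2\le901(1+m)$.

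From each front up to the next one there is an index $b$ with $\lambda_b\le3<\lambda_{b+1}$. For such an index $\|Z_b\|>50$. Otherwise we would have $a_b<104$ and $\lambda_b\ge-102$, and the third term of (8) would be at least $5\alpha(3)\ge260$, which is impossible. Hence $2500(m-1)\le901(1+m)$. It follows that $m\le2$ and $\|Z\|\le50$.

Now $|(R,X)|\le251\sqrt d$ for every row $R$. So $\psi$ is evaluated in its linear range, and $(v_X,X)=P$. From (9) we obtain $P\le500$.

Suppose that $\lambda_b<4$ for some $b$. Take the first such $b$, and let $k$ be its period. Then $\theta(\lambda_{(k-1)w})=1$. If $c_k\le4w$, the component along $o_k$ of the vector in (7) is at most $-C_0+251\max\theta'+1=-1$, which is impossible. Hence $\theta(c_k/w)=1$.

It follows that $|(R,X)|\le P\sqrt d/w$ for all rows $R$ of $R_k$. By (2) and the additions of the first kind,

$$|(y_{bj},X)|\le\sqrt\kappa\,P\sqrt d/H=P\sqrt d/w .$$

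Formula (3) and regularity now give $|(u_{bj}-u_{b,j+1},X)|\le2001/w$ for all $j<3K$. Therefore

$$\|Z_b\|\le 2001\,(3K)^{3/2}/w\le0.1$$

if $\Gamma$ is large enough. In particular, $-1\le a_b\le6.01$.

If $a_b\le2.5$, then $U_b\in[-2,3]$ and the second term of (8) is at least 20. If $a_b>2.5$, then $\lambda_b\in[0.4,4]$ and the first term is at least 20. But the right side of (8) is less than 14. This contradiction shows that $\lambda_T\ge4$, and (4) gives $V_T>5$. ∎

**5°.** We show that such points are hard to reach. In this section the quantities $V_b$, $c_k$ of a point mean their values at its image under $\Pi$.

**Lemma 3.** *For every method making fewer than $T(K-1)$ calls, the output satisfies $|V_T|<1$ with probability $1-o(1)$, uniformly over methods.*

*Proof.* We may fix the random choices of the method. Treat the output as the last of exactly $T(K-1)$ calls. Label the calls, in lexicographic order, by pairs $(b,s)$ with $1\le b\le T$ and $1\le s<K$. Let $k(b)$ be the period of block $b$. We shall prove that, with probability $1-o(1)$, every call $(b,s)$ satisfies

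$$|V_{b'}|<1\quad(b'\ge b),\qquad |c_k|<1\quad(k>k(b)). \tag{10}$$

To do so, we modify the answers in three stages.

*Process I.* At call $(b,s)$, compute the answer with $\alpha(\lambda_{b'})$ and $\theta(\lambda_{b'})$ replaced by zero for $b'\ge b$, and with $\chi(c_k)$ and $\theta(c_k/w)$ replaced by zero for $k>k(b)$. By (4), this is the true answer whenever (10) holds. So it suffices to prove (10) for process I.

Apart from the fixed $g_a$, this answer uses only:

- the vectors $x_{b'j}$ with $b'<b$, and $x_{b1},\dots,x_{bK}$;
- the vectors $o_k$ with $k\le k(b)$;
- for each $k\le k(b)$, two right products $R_kz$, followed by one left product $R_k^{\mathsf T}p$.

In particular, at most $q$ right products with $R_k$ have been taken by the end of period $k$.

*Process II.* Products with $R_k$ can be simulated from exact right products with $W_k$ and from *noisy* left products $W_k^{\mathsf T}p+\eta\xi$. Here $\|p\|=1$, and $\xi$ is a new standard Gaussian vector each time.

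To see this, orthonormalize the left vectors as they arrive, and likewise the right vectors. Let $P_l$ and $P_r$ project onto the spans of those already used. For a new left vector $p$, the part $P_rR_k^{\mathsf T}p$ is known from earlier answers. Given the past and all the data other than the matrices $\Xi$, the vector $(I-P_r)\Xi_k^{\mathsf T}p$ has law $N(0,I-P_r)$. So the remaining part may be taken to be $(I-P_r)(W_k^{\mathsf T}p+\eta\xi)$. A new right vector is handled symmetrically using $P_l$, with the simulator generating the noise.

This simulation preserves the joint law of the calls and of all the data other than the matrices $\Xi$.

*Process III.* Use the same simulator. In the noisy left products at call $(b,s)$, however, replace the following links by zero: the links $r_{bj}$ with $j\ge K+1+s$, and all links of later blocks. We say that these links are *omitted*.

We first verify (10) for process III. At call $(b,s)$, a vector $x_{b'j}$ with $b'\ge b$ and $j>2K$ has been used only in right products, because the links containing it have always been omitted. Fix all the other data. The projection of $x_{b'j}$ onto the span of the earlier right vectors and the present point is then a standard Gaussian vector in at most $2KT+1$ dimensions.

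Consequently, with probability $1-o(1)$, we have $|(x_{b'j},X)|\le d^{1/4}\cdot2D_1$ for all such vectors and all calls, where $X$ is the first component of the image of the point under $\Pi$. Together with $\|x_{b'j}/\sqrt d-u_{b'j}\|\le\gamma$, this gives $|V_{b'}|<1$. The vectors $o_k$ with $k>k(b)$ are uniformly distributed in the orthogonal complement of the earlier ones, so the second part of (10) also holds with probability $1-o(1)$.

It remains to compare processes II and III. Fix a call $(b,s)$ and a link $r_{b'j}$ of period $k(b)$ that is omitted at this call. Let $\iota$ be its position among the rows of $W_{k(b)}$, and let $p$ be the unit left vector used for this matrix at this call. (If no new left vector is needed, there is nothing to estimate.) We claim that in process III

$$\Pr\{|p_\iota|>M^{-1/4}\}\le M^{-1/2}+KT\sqrt{d/M}\,/\eta+9K\kappa\sqrt\vartheta. \tag{11}$$

Stop the process when $p$ has been chosen. For every $i\ge j$, the links containing $x_{b'i}$ or $y_{b'i}$ have been omitted at all earlier calls. These vectors have therefore been used only in at most $q$ right products.

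Replace $y_{b'i}$ by a standard Gaussian vector for $i=3K,3K-1,\dots,j$, in this order. At the stage $i$, write $x=x_{b'i}$, $y=y_{b'i}$ and $u=y_{b',i+1}-x_{b',i+1}$. Since $y_{b',i+1}$ is already Gaussian, $u$ has law $N(0,2I)$ and is independent of $y_{b',i+1}+x_{b',i+1}$. For $i=3K$, let $u$ be an auxiliary independent vector with this law.

The vectors $x,y,u$ enter the process only through

$$y-x=(y+\xi)-\tfrac13(2x+u),\qquad x+y+u=(y+\xi)+\tfrac23(2x+u),$$

where $\xi=(u-x)/3$. The vector $\xi$ has law $N(0,I/3)$ and is independent of $2x+u$. So Lemma 1 applies. All the replacements together change the joint law of $p$ and $\iota$ by at most $9K\kappa\sqrt\vartheta$.

After the replacements, $r_{b'j}$ is standard Gaussian and independent of everything else that the process uses. Its list thus consists of independent, identically distributed vectors. Consider the variant of the process in which this one link is never omitted. In that variant, the position of the link within its list is independent of the matrix and of the calls. Hence every left vector $p'$ for this matrix satisfies

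$$\mathsf E\,(p'_\iota)^2\le1/M,\qquad \mathsf E\,|p'_\iota|\,\|r_{b'j}\|\le\sqrt{d/M}.$$

Shifting the mean of $N(0,\eta^2I)$ by a vector $h$ changes the law by at most $\|h\|/\eta$ in total variation. Coupling the answers successively, we see that restoring the omission costs at most $KT\sqrt{d/M}/\eta$. Chebyshev's inequality now gives (11).

There are $O(K^2T^2)$ pairs of a call and a link. By the choice of $M$, with probability $1-o(1)$ all omitted links have coefficients at most $M^{-1/4}$ throughout process III, and all links have norm at most $5\sqrt d$. The omission then shifts the noisy answer at any call by at most $15KT\sqrt d\,M^{-1/4}=o(\eta/(KT))$. Hence processes II and III can be coupled so that they coincide with probability $1-o(1)$. This proves (10). ∎

*Proof of Theorem 1.* Condition the random problem on being regular. If $d_0\le1/2$ at some point within distance 1 of the output, then Lemma 2 gives $V_T>5-\sqrt3>1$ at the output. By Lemma 3, this has probability $o(1)$ for a method making fewer than $T(K-1)$ calls.

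Let $L_0\ge1$ be an absolute bound for the first constant in (6). Replace every function $h$ of the problem by $12\rho s\,h(\cdot/s)$, where $s=12\rho L_0/L$. The gradients are now Lipschitz with constant $L$ and bounded by $O(\rho H)$, and the initial gap is $O(\rho^2T/L)$. If an output satisfies (1), then in the original units its proximal point is within distance 1 of it and has $d_0\le1/2$.

Take $K=\lfloor(c_1B)^{4/11}\rfloor$, and let $T$ be the largest multiple of $w$ not exceeding $c_2A$. Choose first $c_1$ and then $c_2$ sufficiently small. The problem then belongs to the required class. The assumptions $B\le A\le B^2$ and $B\ge C$ give $w\le T\le H^2$ and $T\asymp A$. Thus $T(K-1)\asymp AB^{4/11}$. Averaging over regular problems completes the proof. ∎

**6°.** We now describe the method of Theorem 2. The notation of 2°–5° is no longer in force. By a change of units we take $L=1$ and $\rho=10$, so that $G=10B$, $\Delta=100A$ and $\varepsilon=100$. Put

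$$\tau=\frac1{10\ell},\qquad S(z)=\tau\ln\sum_ie^{z_i/\tau},\qquad D=B^{2/3}.$$

Then $\max_i z_i\le S(z)\le\max_i z_i+0.1$.

Along with the current point $X$ we keep a *base point* $\bar X$, which is reset to $X$ whenever $\|X-\bar X\|>D$. Write $J=J(X)$, $\bar J=J(\bar X)$ and $v=F(X)$. The rows of $J-\bar J$ have norm at most $D$. The function

$$Q(s)=S(v+Js)+\tfrac12\|s\|^2$$

is an upper bound for $\varphi(X+s)$.

We construct a subspace on which to minimize $Q$. A low-rank model of an unknown matrix, paid for by a decrease of its squared row norms, is used in (⁷). Estimates by mutually orthogonal gradients go back to (¹¹). Put

$$r=\frac{\tau}{24D},\quad c=\frac{24r^2}{\tau},\quad K=\lceil(360/r)^{2/3}\rceil,\quad \lambda_0=\frac{\sqrt K}{20r},\quad \zeta=\frac r{1000}.$$

Start with $V_0=\{0\}$, $s_0=0$, $v_0=z_0=v$ and $p_0=\nabla S(v)$. Given the subspace $V_k$, with orthogonal projection $P_k$, write

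$$M_k=JP_k+\bar J(I-P_k),\qquad E_k=J-M_k=(J-\bar J)(I-P_k).$$

For $k\ge1$, the *auxiliary problem* with parameter $\lambda$ is to find $z,p,s$ such that

$$p=\nabla S(z),\qquad M_k^{\mathsf T}p+s+\lambda(I-P_k)s=0,\qquad \|z-v_k-M_ks\|_\infty\le\zeta. \tag{12}$$

Solve it for $\lambda=\lambda_0,2\lambda_0,4\lambda_0,\dots$ until $\|(I-P_k)s\|\le r$. Since $\lambda\|(I-P_k)s\|\le G$, this takes $O(\ell)$ trials. Denote the result by $\lambda_k,z_k,p_k,s_k$.

For $k=0,\dots,K$, put

$$e_k=(I-P_k)s_k,\qquad h_k=E_k^{\mathsf T}p_k,\qquad V_{k+1}=V_k+\operatorname{span}(e_k,h_k).$$

Let $d_{ki}$ be the norm of row $i$ of $(J-\bar J)(P_{k+1}-P_k)$, and set $v_{k+1,i}=v_{ki}-c\,d_{ki}^2$. Note that $\sum_kd_{ki}^2\le D^2$.

We evaluate $J$ and $\bar J$ on each new basis vector. Apart from the auxiliary problems, the construction takes $O(K)$ calls, and at the end $Q$ is known on $V_{K+1}$.

**Lemma 4.** *If $\min Q\le Q(0)-3$, then some $s\in V_{K+1}$ with $\|s\|\le2$ satisfies $Q(s)\le Q(0)-1$.*

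*Proof.* By strong convexity, if $Q$ can be lowered from $Q(0)$ by $t$ on a subspace, then this can be done within distance $\sqrt{2t}$ of the origin: it suffices to scale the minimizer. So there is $s^*$ with $\|s^*\|^2\le6$ and $Q(s^*)\le Q(0)-3$, and it is enough to find $k$ with $Q(s_k)\le Q(0)-1$. Suppose there is no such $k$.

Put

$$a_{ki}=(E_ke_k)_i-c\,d_{ki}^2,\qquad z_k'=z_k+a_k,\qquad p_k'=\nabla S(z'_k),\qquad t_k=\frac{r^2}{\tau}\sum_ip_{ki}d_{ki}^2,$$

$$\mu_k=S(z_k)+\tfrac12\|s_k\|^2,\qquad \pi_k=S(z'_k)+\tfrac12\|s_k\|^2+4t_k .$$

We have $M_{k+1}s_k=Js_k$ and $\|z_k'-v_{k+1}-Js_k\|_\infty\le\zeta$. Therefore

$$\pi_k\ge Q(s_k)-cD^2-\zeta>Q(0)-3/2. \tag{13}$$

We shall use the identity

$$S(z')-S(z)-(\nabla S(z),z'-z)=\tau\,\mathrm{KL}\bigl(\nabla S(z)\,\|\,\nabla S(z')\bigr),$$

where KL is the relative entropy. Since $cD=r$, we have $|a_{ki}|\le2rd_{ki}\le\tau$. The inequality $e^x\le1+x+x^2$ for $|x|\le1$ then gives $\tau\,\mathrm{KL}(p_k\|p'_k)\le4t_k$. Also $(p_k,a_k)=(h_k,e_k)-24t_k$. Hence

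$$\pi_0\le Q(0),\qquad \pi_k\le\mu_k+r\|h_k\|-16t_k. \tag{14}$$

Let $k\ge1$ and $\chi=\|\sqrt{p_k}-\sqrt{p_{k-1}}\|$, with square roots taken coordinatewise. Apply the identity at $z=z_k$, $z'=z'_{k-1}$, and use (12) and $s_{k-1}\in V_k$. Since $\mathrm{KL}(p\|p')\ge\|\sqrt p-\sqrt{p'}\|^2$, we get

$$\begin{aligned}\pi_{k-1}-\mu_k&\ge\lambda_k\|e_k\|^2-2\zeta+\tau\,\mathrm{KL}(p_k\|p'_{k-1})+\tau\,\mathrm{KL}(p_{k-1}\|p'_{k-1})\\&\ge\lambda_k\|e_k\|^2-2\zeta+\tau\chi^2/2 .\end{aligned} \tag{15}$$

Next, $E_k^{\mathsf T}p_{k-1}=0$ and $h_k=(P_{k+1}-P_k)h_k$. Using $|x-y|\le2\sqrt x\,|\sqrt x-\sqrt y|+(\sqrt x-\sqrt y)^2$, we obtain

$$2r\|h_k\|\le2r\sum_i|p_{ki}-p_{k-1,i}|\,d_{ki}\le4\chi\sqrt{\tau t_k}+2rD\chi^2\le\tau\chi^2/2+16t_k .$$

Together with (14) and (15), this gives

$$\pi_{k-1}-\pi_k\ge\delta_k-2\zeta,\qquad\text{where }\ \delta_k=\lambda_k\|e_k\|^2+r\|h_k\| .$$

By (13), $\sum_{k=1}^K\delta_k\le2$.

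We claim that $\|e_k\|\ge r/3$ whenever $\lambda_k>\lambda_0$. Let $e$ be the component $(I-P_k)s$ of the solution rejected at $\lambda_k/2$, so that $\|e\|>r$. Monotonicity of $\nabla S$ and (12) give

$$(\|e\|-\|e_k\|)\bigl(\tfrac12\|e\|-\|e_k\|\bigr)\le\bigl(e_k-\tfrac12e,\ e_k-e\bigr)\le4\zeta/\lambda_k\le r^2/9 ,$$

and the claim follows. Thus in all cases

$$\lambda_k\|e_k\|+\|h_k\|\le3\delta_k/r+\lambda_0r .$$

Put $\beta_k=\|(P_{k+1}-P_k)s^*\|$, so that $\sum\beta_k^2\le6$. Since $v\ge v_k$, convexity and (12) give

$$Q(s^*)\ge\mu_k-\zeta-\lambda_k(e_k,s^*-s_k)+(h_k,s^*)\ge\mu_k-\zeta-(\lambda_k\|e_k\|+\|h_k\|)\beta_k .$$

By (13) and (14),

$$3/2<\pi_k-Q(s^*)\le\zeta+\delta_k+(3\delta_k/r+\lambda_0r)\beta_k .$$

Some $k\in1,\dots,K$ has both $\delta_k\le6/K$ and $\beta_k\le5/\sqrt K$. For this $k$ the right side is at most $\zeta+6/K+1/4+1/4<1$, a contradiction. ∎

A *step* of the method consists in minimizing $Q$ over $\{s\in V_{K+1}\mid\|s\|\le2\}$. If the minimum is at most $Q(0)-1$, we replace $X$ by $X+s$. This lowers $\varphi$ by at least $0.9$, so there are $O(A+1)$ steps.

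Otherwise the steps stop. By Lemma 4, the minimizer of $Q$ then has norm at most $\sqrt6$. The function $Q$ is 1-strongly convex, and its gradient has Lipschitz constant at most $1+G^2/\tau$. The accelerated gradient method (¹²) therefore finds $s$ with $\|\nabla Q(s)\|\le1$ in $O(B\ell^{3/2})$ calls. We output $X+s$.

To check this output, let $p=\nabla S(v+Js)$. We have $\|s\|<4$, $\|J^{\mathsf T}p\|\le5$ and $\|J(X+s)^{\mathsf T}p\|\le9$. Also $\|F(X+s)-v-Js\|_\infty\le8$. Hence the indices with $f_i(X+s)<\varphi(X+s)-17$ have total weight at most $Ne^{-1/\tau}\le1/(2G)$. Removing them and renormalizing $p$ shows that $d_\varepsilon(X+s)\le10$, as required.

**7°.** It remains to solve each auxiliary problem in $O(\ell)$ calls. We use a random projection as a preconditioner, as in (¹³). Random rounding, as in (¹⁴), allows one projection to serve for many steps.

Put $H=\bar J(I-P_k)$. Suppose that we know a matrix $\hat H$ such that

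$$\bigl|\,\|\hat H^{\mathsf T}u\|-\|H^{\mathsf T}u\|\,\bigr|\le\sqrt{\lambda_0\tau}\,\|u\|_1\qquad(u\in E_N). \tag{16}$$

Let $s(p)$ be the solution of the middle equation in (12), and put $z(p)=v_k+M_ks(p)$. The map $z(p)$ has Lipschitz constant at most $2G^2$ from the norm $\|\cdot\|_1$ to the norm $\|\cdot\|_\infty$. On the probability simplex consider $\Phi=a+R$, where

$$a(p)=\frac{\|H^{\mathsf T}p\|^2}{2(1+\lambda)},\qquad R(p)=\tfrac12\|P_kJ^{\mathsf T}p\|^2-(v_k,p)+\tau\sum_ip_i\ln p_i .$$

The minimizer $p^*$ of $\Phi$ satisfies $p^*=\nabla S(z(p^*))$. The function $R$ is known, and $\nabla a$ costs two calls. By (16), the known function

$$b(u)=\frac{\|\hat H^{\mathsf T}u\|^2}{1+\lambda}+\tau\|u\|_1^2$$

satisfies $a(u)\le b(u)\le4a(u)+3\tau\|u\|_1^2$.

From a point $p$ of the simplex, pass to the point $p+u$ of the simplex that minimizes

$$a(p)+(\nabla a(p),u)+b(u)+R(p+u).$$

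This expression is an upper bound for $\Phi(p+u)$. Put $u^*=p^*-p$ and $g=\Phi(p)-\Phi(p^*)$. By Pinsker's inequality, $g\ge a(u^*)+\tau\|u^*\|_1^2/2$, so $b(u^*)\le6g$. At $u=u^*/12$ the expression is therefore at most

$$\Phi(p)-g/12+6g/144=\Phi(p)-g/24 .$$

Thus the gap decreases geometrically. Start at a vertex corresponding to a largest coordinate of $v_k$, where $g\le G^2+1$. We obtain $z(p^*)$ with error at most $\xi$ in every coordinate after $O(\ln(G/(\tau\xi)))$ calls.

Round each coordinate to a grid of mesh $\xi_0=\zeta/(1+2G^2/\tau)$ with a new uniformly random shift. With probability at least $1-N\xi/\xi_0$, the result $z$ equals the rounding of $z(p^*)$ itself. In that case $p=\nabla S(z)$ satisfies $\|p-p^*\|_1\le\xi_0/\tau$, and $z,p,s(p)$ solve (12).

At every new base point we draw an independent standard Gaussian $n\times m$ matrix $\Omega$ and compute $\bar J\Omega$, using $m$ calls. We take

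$$\hat H=m^{-1/2}\bigl(\bar J\Omega-(\bar JP_k)\Omega\bigr)=m^{-1/2}H\Omega ,$$

which requires no further calls.

*Proof of Theorem 2.* The matrix deviation inequality (¹⁵) states the following. For a fixed bounded symmetric set $\mathcal T\subset E_n$, with probability at least $1-2e^{-t^2}$,

$$\sup_{x\in\mathcal T}\bigl|\,\|\Omega^{\mathsf T}x\|-\sqrt m\,\|x\|\,\bigr|\le C\Bigl(\mathsf E\sup_{x\in\mathcal T}(g,x)+t\sup_{x\in\mathcal T}\|x\|\Bigr),$$

where $g$ is a standard Gaussian vector and $C$ is absolute. For the symmetric convex hull of the rows of a fixed $H$, the right side is $O(G(\sqrt{\ln2N}+t))$.

Consider the *ideal* process, in which the exact $z(p^*)$ is rounded every time, with the same shifts as in the actual process. It is independent of all the matrices $\Omega$. By 6°, it ends at a $\rho$-stationary point after $O((A+1)K\ell)$ auxiliary problems.

Choose $m=\lceil C'G^2\ell/(\lambda_0\tau)\rceil$ with a sufficiently large absolute $C'$. Then (16) holds in all the problems of the ideal process with probability at least $1-\delta/2$. Since $\lambda_0\asymp(D/\tau)^{4/3}$, we have $m=O(B^{10/9}\ell)$.

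Choose $\xi$ so that the bounds $N\xi/\xi_0$ sum to at most $\delta/2$ over all the auxiliary problems. Each problem then costs $O(\ell)$ calls. Considering the first rounding at which the two processes differ, we conclude that they coincide with probability at least $1-\delta$.

Steps have length at most 2, so the number of base points is $O(1+A/D)$. Finally, $K=O(B^{4/9}\ell^{2/3})$. When the processes coincide, the total number of calls is

$$O\bigl((A+1)K\ell^2+(1+A/D)\,m+B\ell^{3/2}\bigr)=O\bigl((A+B^{2/3})B^{4/9}\ell^3\bigr).$$

On the remaining event, the method is stopped when this number is exceeded. ∎

**Remark 1.** Theorem 2 carries over to constraints of the kind considered in (¹). Let $h=\max_jh_j$, where the finitely many $h_j$ are convex, satisfy the same bounds $L,G$, and are included in the calls. Suppose that $\{h\le0\}$ has diameter $D_*<\infty$ and contains the starting point, and that $h(X^\circ)\le-\sigma<0$ for some $X^\circ$. Put

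$$C_*=4GD_*/\sigma,\qquad \varepsilon=\rho^2/((1+C_*)L),\qquad \mu=2\varepsilon/C_* .$$

Take $\rho<G$ so small that $\mu\le\sigma$, and apply Theorem 2 to the functions $f_i$ and $f_i+C_*(h_j+\mu/2)$.

If $h(X)>0$, convexity gives $\|X-X^\circ\|\le D_*(h(X)+\sigma)/\sigma$ and shows that $X$ is within distance $D_*h(X)/\sigma$ of the feasible set. The second fact bounds the initial gap by $GD_*+\varepsilon$. At such an $X$, every $\varepsilon$-active function contains some $h_j$ with $h_j(X)\ge h(X)-\mu/2$. By the first fact, all convex combinations of these $\nabla h_j(X)$ have norm at least $\sigma/(2D_*)$. Hence $d_\varepsilon(X)\ge G>\rho$.

The output $X$ is therefore feasible. At this point, the convex hull of the gradients of the $\varepsilon$-active $f_i$ is within distance $\rho$ of the cone generated by the vectors $-\nabla h_j(X)$ with $h_j(X)\ge-\mu$. Up to the normalization of the constraints, this is the test used in (¹). For fixed data it is met with probability at least $1-\delta$ after $O(\rho^{-22/9})$ calls, up to logarithmic factors.

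**Remark 2.** In Theorem 2, explicitly given convex problems are assumed to be solved exactly and are not counted. No bound on arithmetic work is asserted. Theorem 1 holds however much computation is allowed between calls.

**Remark 3.** The two exponents do not coincide, and the gap has a single source. With $K$ calls per step, about $K^{5/2}$ random projections can be taken before the Jacobian changes appreciably. Condition (16) uses about $B^2/K^2$ of them, whereas the construction of 3° withstands about $B^2/K^3$. We have not determined the true threshold.

## CITED LITERATURE

¹ V. F. Demyanov, On finding a minimax on a constrained set, DAN (1970).

² Y. Carmon, J. C. Duchi, O. Hinder, A. Sidford, Lower bounds for finding stationary points I, Math. Program., 184 (2020).

³ D. Drusvyatskiy, C. Paquette, Efficiency of minimizing compositions of convex functions and smooth maps, Math. Program., 178 (2019).

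⁴ K. K. Thekumparampil, P. Jain, P. Netrapalli, S. Oh, Efficient algorithms for smooth minimax optimization, NeurIPS (2019).

⁵ S. Pan, T. Zheng, J. Li, Optimal deterministic first-order oracle complexity for nonconvex-concave minimax optimization, arXiv:2609.14235 (2026).

⁶ G. Kornowski, O. Shamir, The oracle complexity of simplex-based matrix games, COLT (2025).

⁷ I. Karmarkar, L. O'Carroll, A. Sidford, Solving matrix games with near-optimal matvec complexity, arXiv:2601.02347 (2026).

⁸ H. Li, Y. Tian, J. Zhang, A. Jadbabaie, Complexity lower bounds for nonconvex-strongly-concave min-max optimization, NeurIPS (2021).

⁹ Y. Carmon, A. Jambulapati, Y. Jin, A. Sidford, Thinking inside the ball: near-optimal minimization of the maximal loss, arXiv:2105.01778 (2021).

¹⁰ R. Vershynin, *High-Dimensional Probability*, Cambridge, 2018.

¹¹ A. S. Nemirovskii, D. B. Yudin, *Problem Complexity and Method Efficiency in Optimization*, Wiley, 1983.

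¹² Yu. Nesterov, *Introductory Lectures on Convex Optimization*, Kluwer, 2004, §2.2.

¹³ V. Rokhlin, M. Tygert, A fast randomized algorithm for overdetermined linear least-squares regression, Proc. Natl. Acad. Sci. USA, 105 (2008).

¹⁴ M. Saks, S. Zhou, $\mathrm{BP_HSPACE}(S)\subseteq\mathrm{DSPACE}(S^{3/2})$, J. Comput. System Sci., 58 (1999).

¹⁵ C. Liaw, A. Mehrabian, Y. Plan, R. Vershynin, A simple tool for bounding the deviation of random matrices on geometric sets, in *Geometric Aspects of Functional Analysis*, Springer, 2017.
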